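\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\sign{\mathop{\rm sign}}

\begin{document}

\title{\Large \bf On the Accuracy of the Difference Convex Algorithm for Minimum Clinically Important Difference with a Linear Spline Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The personalized minimum clinically important difference (MCID) of Hedayat, Wang and Xu is estimated with a non-convex loss of width $\delta$ and a kernel penalty of weight $\lambda$. Their theory concerns the global minimizer, whereas the estimate is computed by the difference convex algorithm (DCA). This paper determines how much accuracy the algorithm loses, for a scalar clinical profile and the linear spline kernel. We assume a Lipschitz MCID, a regular design density, response slopes bounded above and below, and $\delta,\lambda\to0$ with $\lambda\ge1/n$. From any fixed continuous start in the working range other than the truth, the DCA is consistent if and only if $n^2\lambda\delta^3\to\infty$. Its $L_1$ error has exact order $\min\{(n^2\lambda\delta^3)^{-1/3},1\}$ whenever this quantity dominates $\sqrt\lambda+\delta\log^2n$. In particular, for $\lambda=n^{-1/2}$ and $\delta\le n^{-1/2}$, the global minimizer attains the minimax rate up to a logarithm while the DCA is inconsistent. For $\delta=n^{-1/4}$ the DCA itself attains the minimax rate. The lower bound comes from a random curve that no iterate can cross.
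\end{abstract}

\section{Introduction}

A treatment can have a detectable effect on a diagnostic measurement without any benefit that patients notice. The minimum clinically important difference (MCID; Jaeschke et al., 1989) is the smallest change that patients regard as an improvement. Hedayat, Wang and Xu (2015), hereafter HWX, defined it as the threshold that agrees best with a binary patient-reported outcome, and allowed it to depend on the patient's clinical profile. They showed that the usual surrogate losses are not Fisher consistent for this threshold, and introduced the $\psi_\delta$-loss, whose bias disappears as its width $\delta$ tends to zero.

Two different estimators arise from this proposal. Theorem 2 of HWX (we use the numbering of the arXiv version) bounds the error of the global minimizer of the penalized $\psi_\delta$-risk, and places no lower limit on $\delta$. The estimate that is actually computed is the output of the difference convex algorithm (DCA; An and Tao, 1997). HWX note that the DCA may miss the global minimum and that a small $\delta$ may cause numerical instability. They do not determine whether their guarantee extends to its output.

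Later work gives positive results for related problems. Zhou et al.\ (2020) developed the non-convex approach to the MCID further. For linear thresholds, Feng et al.\ (2022) proved nearly minimax rates for a path-following algorithm, under restricted strong convexity of the smoothed empirical risk on a set containing the iterates. Mei et al.\ (2018) related empirical and population stationary points for smooth losses with finitely many parameters. To our knowledge, neither a lower bound nor a convergence rate is available for the DCA estimate of a nonparametric MCID.

In this paper we give matching lower and upper bounds when the profile is scalar and the kernel is that of the linear smoothing spline. Both are governed by
\begin{equation}
\rho_n=(n^2\lambda\delta^3)^{-1/3},
\label{eq:rho}
\end{equation}
where $\lambda$ is the penalty weight. Under the regularity assumptions of Section 3, every stationary point in the working range has error $O_p(\rho_n+\delta+\sqrt\lambda)$. If $\min(\rho_n,1)$ dominates $\sqrt\lambda+\delta\log^2n$, then a DCA whose start is off by a fixed amount on some interval keeps an error of order $\min(\rho_n,1)$ there, however long it runs. No guarantee that allows arbitrarily small $\delta$ can therefore be extended to the DCA, or to all local minimizers.

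The lower bound draws on the theory of elastic interfaces in random media. The scale (\ref{eq:rho}) corresponds to the collective pinning force predicted heuristically by Larkin and Ovchinnikov (1979). Our comparison lemma is a version of the no-passing rule of Middleton (1992). Proving pinning by constructing a stationary barrier is the approach of Dirr et al.\ (2011), and Dondl et al.\ (2021) used it for a medium with mean zero. Here the barrier has to be built from the observations and has to withstand a force of the optimal order, and a separate argument shows that this order cannot be exceeded.

Section 2 describes the estimator and the barriers. Section 3 states the bounds, Section 4 explains the scale $\rho_n$, and Section 5 discusses their scope. Appendix A contains the proofs, and Appendix B gives a counterexample for the hinge loss start.

\section{Personalized MCID and its computation}

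\subsection{Formulation}

Let $X\in[-1,1]$ be the diagnostic measurement, $Y\in\{-1,1\}$ the reported outcome, and $Z\in[0,1]$ the profile. Write $p_z(x)=P(Y=1|X=x,Z=z)$. The personalized MCID $c^*(z)$ is the root of $p_z(x)=1/2$. Given independent observations $(x_i,y_i,z_i)_{i=1}^n$, the cost function is
\begin{equation}
s(c)=\frac1n\sum_{i=1}^nL_\delta\big(y_i(x_i-c(z_i))\big)+\frac\lambda2\int_0^1c'(z)^2dz,
\qquad L_\delta(u)=\min\{(\delta-u)_+/\delta,1\},
\label{eq:cost}
\end{equation}
for $c$ in the Sobolev space $H^1=H^1[0,1]$. This is the cost function of HWX with kernel $K(z,z')=\min(z,z')$ and an unpenalized intercept.

\subsection{Non-convex optimization}

As a function of $t=c(z_i)$, the $i$-th loss is the difference $l_{1i}(t)-l_{2i}(t)$ of the convex functions
$$
l_{1i}(t)=\delta^{-1}(\delta-y_i(x_i-t))_+,\qquad l_{2i}(t)=\delta^{-1}(-y_i(x_i-t))_+ .
$$
Given $c^{(k)}$, the DCA takes $b_i$ to be either one-sided derivative of $l_{2i}$ at $c^{(k)}(z_i)$, and takes $c^{(k+1)}$ to be any minimizer of
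\begin{equation}
\frac1n\sum_{i=1}^n\big\{l_{1i}(c(z_i))-b_i(c(z_i)-x_i)\big\}+\frac\lambda2\int_0^1c'^2 .
\label{eq:dca}
\end{equation}
It stops when $c^{(k)}$ already minimizes (\ref{eq:dca}), and we denote its output by $\hat c$. By the representer theorem, (\ref{eq:dca}) is a convex quadratic program that is bounded below, so it has a minimizer. It majorizes $s$ with equality at $c^{(k)}$, so its minimum value decreases strictly until the algorithm stops. There are finitely many vectors $(b_i)$, and hence finitely many steps.

Call $c\in H^1$ {\it stationary} if
\begin{equation}
\lambda\int_0^1c'v'+\frac1{n\delta}\sum_{i=1}^ny_i\omega_iv(z_i)=0\quad\mbox{for all }v\in H^1,
\label{eq:stat}
\end{equation}
for some weights $\omega_i\in[0,1]$ that equal $1$ when $y_i(x_i-c(z_i))\in(0,\delta)$ and $0$ when $y_i(x_i-c(z_i))\notin[0,\delta]$. The optimality condition for (\ref{eq:dca}) shows that $\hat c$ is stationary. So is every local minimizer of $s$, where ``local'' refers to the supremum norm.

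\subsection{Barriers}

A labeled point $(x,y,z)$ is {\it active} for a curve $g$ if
$$
y=1\ \mbox{ and }\ g(z)\le x<g(z)+\delta,\qquad\mbox{or}\qquad y=-1\ \mbox{ and }\ g(z)-\delta\le x<g(z).
$$
The left derivative of $l_{1i}-l_{2i}$ at $g(z_i)$ is $y_i/\delta$ if the $i$-th observation is active, and zero otherwise. We call $g\in H^1$ a {\it lower barrier} if
\begin{equation}
\lambda\int_0^1g'v'+\frac1{n\delta}\sum_{i\ {\rm active\ for}\ g}y_iv(z_i)<0\quad\mbox{for all nonzero }v\ge0\mbox{ in }H^1.
\label{eq:barrier}
\end{equation}
We call $\bar g$ an {\it upper barrier} if $-\bar g$ is a lower barrier for the reflected data $(-x_i,-y_i,z_i)$.

\begin{lemma}
(i) If $g$ is a lower barrier and $c^{(0)}\ge g$, then $c^{(k)}\ge g$ for all $k$. If $\bar g$ is an upper barrier and $c^{(0)}\le\bar g$, then $c^{(k)}\le\bar g$ for all $k$.

(ii) If $g\le\bar g$ are a lower and an upper barrier, then $s$ has a local minimizer between them.
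\end{lemma}

Lemma 1 is deterministic. It allows us to control all iterates without following their dependence on the data.

\section{Asymptotic theory}

Fix a constant $C_0\ge1$. The parameters $\delta=\delta_n$ and $\lambda=\lambda_n$ are positive and nonrandom. We use four assumptions.

{\it Assumption A.} The pair $(X,Z)$ has a density $f$ on $[-1,1]\times[0,1]$ with $C_0^{-1}\le f\le C_0$ and $|f(x,z)-f(x',z)|\le C_0|x-x'|$.

{\it Assumption B.} For every $z$ and $x<x'$, $\ C_0^{-1}(x'-x)\le p_z(x')-p_z(x)\le C_0(x'-x)$.

These imply the low noise and H\"older conditions of HWX with both exponents equal to one. Neither requires smoothness in $z$.

{\it Assumption C.} The MCID $c^*$ is $C_0$-Lipschitz, and $\|c^*\|_\infty\le1/2$.

The second condition keeps the MCID away from the ends of the range of $X$. Starts and stationary points will be restricted in a similar way, since a constant far outside that range is always stationary.

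{\it Assumption D.} $\delta\to0$, $\lambda\to0$ and $\lambda\ge1/n$.

\subsection{Lower bound}

\begin{theorem}
Suppose that Assumptions A--D hold and that
\begin{equation}
\sqrt\lambda+\delta\log^2n=o(\min(\rho_n,1)).
\label{eq:regime}
\end{equation}
There is $a_1>0$, depending only on $C_0$, with the following property. Fix an interval $J\subset[0,1]$ of positive length, with middle half $J'$, and fix $\eta\in(0,1]$. With probability tending to one:

(i) For every start with $\|c^{(0)}\|_\infty\le3/4$ and $c^{(0)}-c^*\ge\eta$ on $J$,
$$
c^{(k)}(z)-c^*(z)\ge a_1\min(\rho_n,\eta)\quad\mbox{for all }k\ge0\mbox{ and }z\in J'.
$$
The same holds with both differences reversed.

(ii) The cost function has a local minimizer $c$ with $\|c\|_\infty\le0.9$ and $c-c^*\ge a_1\min(\rho_n,\eta)$ on $J'$.
\end{theorem}

Theorem 1 applies to each distribution satisfying the assumptions. Its event does not depend on the start, so the start may be chosen from the data. For example, if $c^*$ is not constant, two fixed intervals suffice to cover all constant starts in $[-3/4,3/4]$. Running the DCA from all of these constants and keeping the best result then leaves an error of order at least $\min(\rho_n,1)$.

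\subsection{Upper bound}

\begin{theorem}
Suppose that Assumptions A--D hold, and let ${\cal S}_n$ be the set of stationary points with $\|c\|_\infty\le0.9$. Then
$$
\sup_{c\in{\cal S}_n}\|c-c^*\|_1=O_p\big(\rho_n+\delta+\sqrt\lambda\big).
$$
With probability tending to one, the DCA output belongs to ${\cal S}_n$ for every start with $\|c^{(0)}\|_\infty\le3/4$. Both statements are uniform over the distributions satisfying Assumptions A--C.
\end{theorem}

\begin{corollary}
Suppose that Assumptions A--D hold. Let the start satisfy $\|c^{(0)}\|_\infty\le3/4$ with probability tending to one, and let it converge uniformly in probability to a fixed continuous function other than $c^*$. Then $\|\hat c-c^*\|_1\to0$ in probability if and only if
$$
n^2\lambda\delta^3\to\infty .
$$
Under (\ref{eq:regime}), both $\|\hat c-c^*\|_1/\min(\rho_n,1)$ and its reciprocal are $O_p(1)$.
\end{corollary}

\subsection{Comparison with the global minimizer}

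The following bound is of the same kind as Theorem 2 of HWX and has a standard proof. We include it so that the two estimators are compared under identical assumptions.

\begin{proposition}
Under Assumptions A--D, any global minimizer $\tilde c$ of (\ref{eq:cost}) satisfies
$$
\int_0^1\min\{(\tilde c-c^*)^2,1\}=O_p\big(\delta+\lambda+(n^2\lambda)^{-1/3}\log^{4/3}n\big).
$$
\end{proposition}

For illustration, take $\lambda=n^{-1/2}$ and $\delta=n^{-\gamma}$, so that $\rho_n=n^{\gamma-1/2}$, and take a start as in Corollary 1. For $\gamma=1/4$ the DCA has error $O_p(n^{-1/4})$. For $1/4<\gamma<1/2$ its error has exact order $n^{\gamma-1/2}$. For $\gamma\ge1/2$ it is inconsistent, although the global minimizer of the same cost function satisfies $|\tilde c(Z)-c^*(Z)|=O_p(n^{-1/4}\log^{2/3}n)$.

The rate $n^{-1/4}$ is minimax when $C_0\ge8$, by the usual construction for boundary estimation (Mammen and Tsybakov, 1999). Take a uniform design and $p_z(x)=1/2+\{x-c(z)\chi(x/\epsilon)\}/4$, where $\chi(t)=\min\{1,(2-|t|)_+\}$. Let $c$ be the sum of any subset of $1/\epsilon$ disjoint tents of width $\epsilon$ and height $\epsilon/2$. Adding one tent gives a Kullback--Leibler divergence $O(n\epsilon^4)$ between the sample laws, so Assouad's lemma applies with $\epsilon\asymp n^{-1/4}$.

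\section{The origin of the scale $\rho_n$}

This section is explanatory and is not used in the proofs. The spline averages over windows of length $\sqrt\lambda$, each containing about $n\delta\sqrt\lambda$ active observations. A variance calculation would suggest an error $(n\delta\sqrt\lambda)^{-1/2}$. For $\delta=\lambda=n^{-1/2}$ this is $n^{-1/8}$, so a shortage of active observations does not explain the inconsistency.

The calculation overlooks that a curve can choose its active observations, because a displacement of order $\delta$ replaces all of them. Over a length $\tau$, the penalty resists such a displacement with a force of order $\lambda\delta/\tau^2$, while the random force from the labels has order $(n\delta\tau)^{-1/2}$. The two balance at $\tau=(n\lambda^2\delta^3)^{1/3}$, where both equal $\rho_n$. If the curve can find favorable labels on successive intervals of this length, these forces accumulate instead of averaging out.

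The proof of Theorem 1 makes this choice explicit. It draws a barrier from left to right, tries two continuations on each short interval, and keeps the one with the smaller final slope. The proof of Theorem 2 shows that stationarity forces enough smoothness to prevent any curve from gaining more than a constant times as much.

\section{Closing remarks}

For the linear spline kernel, the width of the $\psi_\delta$-loss has a lower limit that comes from the algorithm. From the starts in Corollary 1, consistency requires exactly $\delta\gg(n^2\lambda)^{-1/3}$. With $\delta=n^{-1/4}$ and $\lambda=n^{-1/2}$, global optimization is unnecessary for the minimax rate.

The lower bound concerns the DCA and the local minimizers of (\ref{eq:cost}). It does not rule out other algorithms, or a DCA that is started from an accurate estimate. The comparison lemma uses the first-order penalty, and the barrier construction uses the ordering of a scalar profile. We have not proved corresponding results for the Gaussian kernel or for multivariate profiles.

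\section*{Appendix A: technical proofs}

We write $\rho=\rho_n$, and $C$ denotes a constant depending only on $C_0$ that may change between occurrences. ``With high probability'' means with probability tending to one. Cases that depend on $n$ are treated along subsequences. Assumptions A--C are preserved by the reflection $(x,y)\mapsto(-x,-y)$, and Assumption D gives
\begin{equation}
\rho\delta=(n^2\lambda)^{-1/3}\le n^{-1/3}.
\label{eq:small}
\end{equation}

\noindent{\bf Proof of Lemma 1.} (i) Suppose that $c^{(k)}\ge g$ and that $v=(g-c^{(k+1)})_+$ is not zero. Optimality in (\ref{eq:dca}) gives subgradients $\alpha_i\in\partial l_{1i}(c^{(k+1)}(z_i))$ with
$$
\lambda\int (c^{(k+1)})'v'+\frac1n\sum_i(\alpha_i-b_i)v(z_i)=0 .
$$
If $v(z_i)>0$, then $c^{(k+1)}(z_i)<g(z_i)\le c^{(k)}(z_i)$. By convexity, $\alpha_i\le l_{1i}'(g(z_i)-)$ and $b_i\ge l_{2i}'(g(z_i)-)$. Subtracting the display from (\ref{eq:barrier}) therefore gives $\lambda\int v'^2<0$, a contradiction. Upper barriers are handled by reflection.

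(ii) By weak compactness in $H^1$, $s$ has a minimizer $\bar c$ on $\{c:g\le c\le\bar g\}$. Choose $\epsilon>0$ so small that the $i$-th loss is linear on $[g(z_i)-\epsilon,g(z_i)]$ and on $[\bar g(z_i),\bar g(z_i)+\epsilon]$ for all $i$. Let $\|c-\bar c\|_\infty\le\epsilon$. Then (\ref{eq:barrier}) with $v=(g-c)_+$ gives $s(c\wedge g)\ge s(g)$. Since
$$
s(c\vee g)+s(c\wedge g)=s(c)+s(g),
$$
we have $s(c\vee g)\le s(c)$. In the same way, $s((c\vee g)\wedge\bar g)\le s(c\vee g)$. Hence $s(\bar c)\le s(c)$. \hfill$\Box$

\medskip
We first construct a barrier for Poisson data whose intensity does not depend on $x$.

\begin{lemma}
Let $w:\mathbb R\to[1/(2C_0),C_0/2]$ be measurable, possibly depending on $n$. For $y=\pm1$, let ${\cal P}_y$ be independent Poisson processes in the $(x,z)$-plane, with label $y$ and intensity $nw(z)(1+y\theta)$. There is $\kappa\in(0,1/(4C_0)]$, depending only on $C_0$, such that the following holds under Assumption D in each of two cases:

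(a) $\theta=\Delta=\kappa\min(\rho,1)$ and $\delta\log^2n=o(\Delta)$;

(b) $\theta=-1/(4C_0)$, $\Delta=\kappa$ and $\rho\le1$.

\noindent With high probability there is $G\in H^1$, with $\|G\|_\infty$ at most a nonrandom $o(\Delta)$, such that
\begin{equation}
\lambda\int_0^1G'v'+\frac1{n\delta}\sum_{{\rm active\ for}\ G}y\,v(z)\le-\Delta\int_0^1v\quad\mbox{for all }v\ge0\mbox{ in }H^1.
\label{eq:poisson}
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma 2.} {\it Step 1: the endpoints.} It is enough to construct a continuous, piecewise quadratic $G$ such that, as measures on $(0,1)$,
\begin{equation}
\lambda\,dG'\ge\frac1{n\delta}\sum_{{\rm active\ for}\ G}y\,{\rm Dirac}_z+2\Delta\,dz,
\label{eq:measure}
\end{equation}
and such that, for a nonrandom $S$,
\begin{equation}
\|G\|_\infty=o(\Delta),\qquad\|G'\|_\infty\le S,\qquad\lambda S^2=o(\Delta^2).
\label{eq:size}
\end{equation}
To see this, put $d=\lambda S/\Delta=o(1)$ and
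$$
q(z)=\frac{\Delta}{2\lambda}\big\{(d-z)_+^2+(z-1+d)_+^2\big\}.
$$
On $[0,1]$ we have $\|q\|_\infty=o(\Delta)$, $\lambda q''\le\Delta$ and $q'(1)=-q'(0)=S$. The map $(x,z)\mapsto(x+q(z),z)$ preserves the law of the processes, so we may construct $G$ for their images. A point is active for $G-q$ exactly when its image is active for $G$. Moreover, $G-q$ has nonnegative slope at $0$ and nonpositive slope at $1$. Integration by parts gives (\ref{eq:poisson}) for $G-q$.

{\it Step 2: free paths.} In Steps 2--4 assume $\rho\le6\log^4n$. Put $N=\max(\rho^{-2},1)$ in case (a) and $N=1$ in case (b), so that $\Delta=\kappa/\sqrt N$. Measure $z$, slopes and heights respectively in units of
$$
\tau=\frac N{n\delta},\qquad\sigma=\frac{\sqrt N}{n\delta\lambda},\qquad\sigma\tau=N^{3/2}\rho^3\delta .
$$
Call the rescaled $z$ time. A {\it free path} solves (\ref{eq:measure}) with equality, from left to right, given an initial height and slope. In the new units its slope increases at rate $2\kappa$, and jumps by $yN^{-1/2}$ at each active point with label $y$.

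The height of a free path is predictable for the filtration that reveals the points from left to right. Whatever the height, active points with label $y$ arrive at rate $Nw(1+y\theta)$. Counting processes with continuous nonrandom compensators and no common jumps are independent Poisson processes (Watanabe's theorem; see Br\'emaud, 1981). Hence, given the past, a free path $A$ on a unit time block satisfies
\begin{equation}
E\{A'(1)-A'(0)\}=2\kappa+2\theta\sqrt N\,\bar w,\qquad E\exp\Big(\sup_{t\le1}|A'(t)-A'(0)|\Big)\le C,
\label{eq:free}
\end{equation}
where $\bar w$ is the average of $w$ over the block. The second bound follows from the Poisson moment generating function and Doob's inequality, because $N\ge1$ and $|\theta|\sqrt N\le1$.

{\it Step 3: a negative drift.} We show that any initial height and slope $V$ can be continued across one block so that (\ref{eq:measure}) holds and the final slope $V+\zeta$ satisfies, given the past,
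\begin{equation}
E\zeta\le-2a_2,\qquad E\exp\Big(\sup_{t\le1}|G'(t)-V|\Big)\le C,
\label{eq:drift}
\end{equation}
where $a_2\in(0,1)$ depends only on $C_0$. In case (b) the free path does this when $\kappa$ is small, by (\ref{eq:free}).

In case (a), run two free paths $A$ and $B$ through the same points from the same height, with initial slopes $V$ and $V+K$. Keep the one with the smaller final slope. Either choice is allowed, since an upward jump in slope preserves (\ref{eq:measure}). With $D=B-A$,
$$
\zeta=A'(1)-A'(0)-(-D'(1))_+ .
$$
The slopes of $A$ and $B$ have the same drift, so $D'$ is a martingale starting at $K$. Its variance is bounded independently of $K$, $N$ and $\kappa$. By Doob's inequality we can fix $K>10$ so that the event
$$
{\cal E}=\Big\{\sup_{t\le1/2}|D'(t)-K|\le K/2\Big\}
$$
has probability at least $1/2$. On ${\cal E}$, $D(1/2)\ge K/4$ and $D'(1/2)\le3K/2$.

Let $T$ be the first time at which $D'\le-1$. On ${\cal E}$, we have $D\ge K/4-1/2>2$ throughout $[1/2,T\wedge1]$. Active points lie within rescaled distance $\delta/(\sigma\tau)\le1$ of a path, so the two paths have disjoint active regions during this time. Thus $D'$ jumps by $\pm N^{-1/2}$, each sign at rate $2Nw$.

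Continue this jump process independently after $T$. Given the past at time $1/2$, its increment over $[1/2,1]$ is $N^{-1/2}(\Pi_1-\Pi_2)$, where $\Pi_1,\Pi_2$ are independent Poisson variables with a common mean in $[N/C,CN]$. This increment is at most $-3K/2-1$ with probability bounded away from zero, uniformly in $N\ge1$. That follows from the central limit theorem for large $N$, and from positivity and continuity in the mean for bounded $N$. Such an increment forces $T\le1$.

Therefore $P(T\le1)\ge a_3>0$, with $a_3$ independent of $\kappa$. Optional stopping for the submartingale $(-D')_+$ gives $E(-D'(1))_+\ge a_3$. By (\ref{eq:free}), $E\zeta\le C\kappa-a_3$, which gives the first part of (\ref{eq:drift}) for small $\kappa$. The second part follows by applying (\ref{eq:free}) to both paths.

{\it Step 4: controlling the height.} At most $n+1$ blocks cover $[0,1]$. Let $h=a_4\log n$ with $a_4$ large, and let $\mu=a_2/(4h)$. Write $G_j$ for the height at time $j$, and start with $G_0=V_0=0$. Cross block $j$ by Step 3 from slope $V_j$, obtaining the increment $\zeta_j$. Then raise the slope, if necessary, to
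$$
V_{j+1}=\max\{V_j+\zeta_j,\,-\mu G_{j+1}\}.
$$
This preserves (\ref{eq:measure}).

By (\ref{eq:drift}), for some constant $t_0>0$ the conditional mean of $\exp\{t_0(\zeta_j+a_2)\}$ is at most one. Any given sum of consecutive terms $\zeta_j+a_2$ thus exceeds $h$ with probability at most $e^{-t_0h}$. Define $W_0=0$ and $W_{j+1}=(W_j+\zeta_j+a_2)_+$. A union bound shows that, with high probability, $W_j\le h$ for all $j$, and $|G'-V_j|\le h$ on every block $j$.

On this event we prove by induction that
$$
0\le V_j+\mu G_j\le W_j\qquad\mbox{and}\qquad\mu|G_j|\le2h .
$$
If these hold at $j$, then $|G'+\mu G_j|\le2h$ and $|G'|\le4h$ on block $j$. Hence
$$
|G_{j+1}|\le(1-\mu)|G_j|+2h\le2h/\mu .
$$
Also $\mu(G_{j+1}-G_j)\le a_2$, so
$$
V_{j+1}+\mu G_{j+1}=\big(V_j+\mu G_j+\zeta_j+\mu(G_{j+1}-G_j)\big)_+\le W_{j+1}.
$$
This completes the induction.

In the original units, $\|G\|_\infty\le Ch^2\sigma\tau$. We may take $S=4h\sigma$, for which $\lambda S^2=16h^2\sigma\tau\Delta/\kappa$. So (\ref{eq:size}) holds if $h^2\sigma\tau=o(\Delta)$. In case (a) with $\rho\le1$ this is assumed, since $\sigma\tau=\delta$. Otherwise $\Delta=\kappa$ and $\sigma\tau=\rho^3\delta\le36n^{-1/3}\log^8n$, by (\ref{eq:small}).

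{\it Step 5: large $\rho$.} It remains to treat case (a) with $\rho>6m^2$, where $m=\log^2n$. Now measure $z$ in units of $(\lambda/n)^{1/3}$ and heights in units of $\rho\delta$. Both intensities lie in $[1/C,C]$, and each active band has height $1/\rho$. For (\ref{eq:measure}) it suffices that no point with label $1$ is active, that $G''\ge1$ on the quadratic pieces, and that the slope drops only at active points with label $-1$, by at most $\rho$ at each.

We use $O(n)$ unit intervals $[j,j+1]$, covering the rescaled $[0,1]$ with one extra at each end. With high probability the following two statements hold for all of them.

First, some subinterval of $[j,j+1]$ of length $3/m$ has no point of ${\cal P}_1$ at heights in $[-3m,3m]$, and has in its middle third a point of ${\cal P}_{-1}$ at a height in $[0,m]$. Let $t_j$ be the time of this point, and let $h_j$ be its height plus $1/\rho$.

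Second, for some integer $k\in[1,m]$, the parabola $F_j(t)=-k+(t-j-1)^2/2$ has no point of ${\cal P}_1$ between $F_j$ and $F_j+1/2$ over $[j,j+2]$.

Each statement offers at least $\lfloor m/3\rfloor$ trials in disjoint regions, with success probabilities bounded away from zero. Its failure probability is thus at most $e^{-m/C}$, which justifies the union bound.

Put $U_j(t)=h_j-3m^2|t-t_j|+(t-t_j)^2/2$, and define
$$
G=\max(U_j,F_j,U_{j+1})\quad\mbox{on }[t_j,t_{j+1}].
$$
For $1/m\le|t-t_j|\le2$ we have $U_j(t)<-m$, whereas $-m\le F_j<0$. Since $t_{j+1}-t_j\ge2/m$, it follows that $G(t_j)=h_j$. So $G$ is continuous and the chosen points are active. By the two statements above, no point of ${\cal P}_1$ is active. The slope drops only at the $t_j$, by $6m^2<\rho$. Hence (\ref{eq:measure}) holds. In the original units, $\|G\|_\infty\le(m+1)\rho\delta$ and $\lambda\|G'\|_\infty^2\le9m^4\rho\delta$. Now (\ref{eq:size}) follows from (\ref{eq:small}). \hfill$\Box$

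\begin{lemma}
Suppose that Assumptions A--D hold, and let $\Delta$ be as in case (a) or (b) of Lemma 2. Let $g_0$ be a nonrandom $C^2$ function, constant near $0$ and near $1$, with $\|g_0\|_\infty\le7/8$ and $\lambda\|g_0''\|_\infty\le\Delta/2$. Assume $g_0\le c^*+\Delta/(10C_0)$ in case (a), and $g_0\equiv-7/8$ in case (b). With high probability there is a lower barrier $g$ with $\|g-g_0\|_\infty=o(\Delta)$.
\end{lemma}

\noindent{\bf Proof of Lemma 3.} Put $w(z)=f(g_0(z),z)/2$, extended by a constant outside $[0,1]$. Consider the tube around $g_0$ whose half-width is $\delta$ plus the bound on $\|G\|_\infty$ in Lemma 2. This half-width is $o(\Delta)$, so $f=2w(1+o(\Delta))$ in the tube. By Assumption B, $2p_z(x)-1$ is at most $\Delta/4$ there in case (a), and at most $-1/(2C_0)$ in case (b). In both cases, for large $n$,
$$
p_zf\le w(1+\theta-\Delta/2),\qquad(1-p_z)f\ge w(1-\theta+\Delta/2)\qquad\mbox{in the tube}.
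$$

Realize the sample as the first $n$ marks of a unit-rate Poisson process. Keep the marks with label $1$ that arrive before time $n(1+\Delta/8)$, and those with label $-1$ that arrive before time $n(1-\Delta/8)$. These form two independent Poisson processes. We have $n\Delta^2\to\infty$: either $\Delta=\kappa$, or $\rho\gg\delta$ and then $\rho^2\ge\rho\delta\ge n^{-2/3}$. So with high probability the first process contains all sample points with label $1$, and the second is contained in the sample.

Within the tube, their intensities are at most $nw(1+\theta)$ and at least $nw(1-\theta)$, respectively. Add independent points to the first and thin the second to reach exactly these intensities. Outside the tube, replace both by independent processes with these intensities. After subtracting $g_0(z)$ from all heights, Lemma 2 supplies $G$.

Let $g=g_0+G$. Its active points lie in the tube. Returning to the sample removes points with label $1$ there and adds points with label $-1$, which can only decrease the sum in (\ref{eq:poisson}). Finally, $\lambda\int g_0'v'=-\lambda\int g_0''v\le(\Delta/2)\int v$ for $v\ge0$. This proves (\ref{eq:barrier}). \hfill$\Box$

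\medskip
Apply Lemma 3 to $g_0\equiv-7/8$, using case (b) when $\rho\le1$ and case (a) when $\rho>1$. In the latter case $\delta\log^2n\to0$ by (\ref{eq:small}). Together with reflection, this shows under Assumptions A--D that, with high probability,
\begin{equation}
\mbox{there are a lower barrier }-7/8+o(1)\mbox{ and an upper barrier }7/8+o(1),
\label{eq:outer}
\end{equation}
where $o(1)$ is uniform in $z$.

\medskip
\noindent{\bf Proof of Theorem 1.} Let $\Delta=\kappa\min(\rho,1)$ and $u=\min\{\Delta/(16C_0),\eta/2\}$. Extend $c^*$ by constants and smooth it at scale $\sqrt\lambda$. The result $c^\circ$ satisfies $\|c^\circ-c^*\|_\infty\le C\sqrt\lambda$, $\|(c^\circ)'\|_\infty\le C$ and $\|(c^\circ)''\|_\infty\le C/\sqrt\lambda$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $J'$ and supported in the interior of $J$. Put
$$
g_0=\chi\,(c^\circ+u)-\tfrac78(1-\chi).
$$
Then $g_0\le c^*+u+C\sqrt\lambda$ and $\lambda\|g_0''\|_\infty=O(\sqrt\lambda)$. By (\ref{eq:regime}), Lemma 3 applies in case (a) and gives a lower barrier $g=g_0+o(\Delta)$. As $\eta$ is fixed, $o(\Delta)=o(u)$. For large $n$, therefore,
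$$
g\le c^*+\eta\ \mbox{ on }J,\qquad g\le-3/4\ \mbox{ outside }J,\qquad g\ge c^*+u/2\ \mbox{ on }J'.
$$
Every start in (i) lies above $g$. Lemma 1(i) proves (i) with $a_1=\kappa/(32C_0)$, and reflection gives the reversed statement. Part (ii) follows from Lemma 1(ii), applied to $g$ and the upper barrier in (\ref{eq:outer}). \hfill$\Box$

\medskip
For the upper bounds we use Lemma 3.4.2 of van der Vaart and Wellner (1996). Let $P_n$ be the empirical measure. If $|\phi|\le1$ and $P\phi^2<b^2$ for every $\phi$ in a class ${\cal F}$, then
\begin{equation}
E\sup_{\phi\in\cal F}|(P_n-P)\phi|\le C\Big(\frac{\cal J}{\sqrt n}+\frac{{\cal J}^2}{nb^2}\Big),\qquad{\cal J}=\int_0^b\sqrt{1+\log N_{[\,]}(u,{\cal F},L_2(P))}\,du .
\label{eq:maximal}
\end{equation}
Suprema that may not be measurable are replaced by their measurable envelopes.

\medskip
\noindent{\bf Proof of Theorem 2.} The statement about the DCA follows from (\ref{eq:outer}) and Lemma 1(i). For the error bound, put $\varepsilon=\rho+\delta+\sqrt\lambda$. We may assume $\varepsilon\le0.1$, since otherwise the bound is trivial. Below, $r$ ranges over $1,1/2,1/4,\ldots$ and $M$ over $1,2,4,\ldots$. Let $r_0$ be the largest $r$ not exceeding $\sqrt{\lambda\delta/\varepsilon}$. Then
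\begin{equation}
r_0^2/\lambda\le\delta/\varepsilon,\qquad(n\delta r_0)^{-1}\le2\varepsilon^2,\qquad r_0\le\min(\sqrt\lambda,\sqrt\delta).
\label{eq:r0}
\end{equation}

{\it Step 1: entropy.} For a dyadic interval $I$, let $\Lambda_I$ be the tent of height one on $I$. Let $\beta_I(c)$ be the value of $c$ at the midpoint of $I$ minus the average of its values at the endpoints. A continuous $c$ equals the line through its two end values plus the series $\sum_I\beta_I(c)\Lambda_I$, which converges uniformly when summed by levels. Put $\bar\beta_r(c)=r\sum_{|I|=r}|\beta_I(c)|$. Let ${\cal B}(M)$ consist of the continuous $c$ with $\|c\|_\infty\le1$ and
$$
\bar\beta_r(c)\le\delta\big\{(Mr/r_0)^2+(Mr/r_0)^{4/3}\big\}\quad\mbox{for all }r .
$$
We claim that its covering numbers satisfy
\begin{equation}
\log N(C\eta,{\cal B}(M),\|\cdot\|_\infty)\le C(M/r_0)(\delta/\eta)^{3/4},\qquad0<\eta\le\delta .
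\label{eq:entropy}
\end{equation}

Put $r_\eta=(r_0/M)(\eta/\delta)^{3/4}$ and $t=r/r_\eta$, so that $\bar\beta_r\le\eta(t^2+t^{4/3})$. Round the coefficients at level $r$ toward zero, to multiples of $\eta\min(t,1/t)^{1/6}$. Tents at one level have disjoint interiors of support, so the total error is at most $C\eta$.

The rounded level is described by an integer vector of dimension $d=1/r$ with $\ell_1$ norm at most $k$. Here $k=2dt^{13/6}$ for $t\ge1$, and $k=2dt^{7/6}$ for $t<1$. For every $q\in(0,1)$, the number of such vectors is at most $q^{-k}\{(1+q)/(1-q)\}^d$. Take $q=k/(2d)$ if $k\le d$, and $q=1-d/(2k)$ otherwise. The logarithm of the number is then at most $C\min(k,d)\log(2+k/d+d/k)$. This is bounded by
$$
Cr_\eta^{-1}t^{-1}\log(et)\quad(t\ge1),\qquad Cr_\eta^{-1}t^{1/6}\log(e/t)\quad(t<1).
$$
The sum over levels is at most $C/r_\eta$. The two end values contribute $C\log(1/\eta)$, which is also at most $C/r_\eta$ because $r_0\le\sqrt\delta$. This proves (\ref{eq:entropy}).

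{\it Step 2: the noise.} Given $c$, let $\omega(x,y,z)\in[0,1]$ be any measurable function equal to $1$ when $y(x-c(z))\in(0,\delta)$ and to $0$ when $y(x-c(z))\notin[0,\delta]$. Define the finite signed measure
$$
\xi(v)=\delta^{-1}(P_n-P)\{y\,\omega\,v(z)\}.
$$
Let $\|\xi\|_r$ be the supremum of $|\xi(v)|$ over continuous $v$ with $|v|\le1$ that are linear on each dyadic interval of length $r$. It is attained at one of the $2^{1/r+1}$ functions with node values $\pm1$. Let $Q(r,M)$ be the supremum of $\|\xi\|_r$ over $c\in{\cal B}(M)$ and the associated $\omega$.

For fixed $v$, a supremum-norm ball of curves of radius $\eta$ determines $\omega$ outside a set of probability $C\eta$. It therefore gives one $L_2(P)$ bracket of size $C\sqrt\eta$. Also $P\omega^2\le C\delta$. By (\ref{eq:entropy}), we can apply (\ref{eq:maximal}) with $b^2=C\delta$ and ${\cal J}\le C\sqrt{\delta d_*}$, where $d_*=1/r+M/r_0$. Thus
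$$
EQ(r,M)\le C\big\{\sqrt{d_*/(n\delta)}+d_*/(n\delta)\big\}.
$$
When $n\delta r\ge1$, this and (\ref{eq:r0}) give
\begin{equation}
EQ(r,M)\le C\varepsilon\{(r_0/r)^{1/2}+M\}.
\label{eq:EQ}
\end{equation}
When $n\delta r<1$, use instead $\|\xi\|_r\le C+\delta^{-1}|(P_n-P)\omega|$. The same bracketing argument bounds the expected supremum of the last term by $C\varepsilon M$. Since $1\le(n\delta r)^{-1/2}\le C\varepsilon(r_0/r)^{1/2}$, (\ref{eq:EQ}) holds in this case too.

Define
$$
\Xi=1+\sum_{r\le r_0}\sum_M\frac{Q(r,M)}{\varepsilon\{(r_0/r)^{2/3}+M^{4/3}\}} .
$$
By (\ref{eq:EQ}), each summand has mean at most $C(r/r_0)^{1/12}M^{-1/6}$, so $E\Xi\le C$. Since $\|\xi\|_r\le\|\xi\|_{r_0}$ for $r>r_0$, we obtain for all $r$, $M$ and $c\in{\cal B}(M)$
\begin{equation}
\|\xi\|_r\le2\Xi\varepsilon\{(r_0/r)^{2/3}+M^{4/3}\}.
\label{eq:noise}
\end{equation}

{\it Step 3: the error in terms of $M$.} Let $c\in{\cal S}_n$, and choose $\omega$ to agree with its weights at the observations. We have $\int c'\Lambda_I'=4\beta_I(c)/|I|$. Hence, with $v_r=\sum_{|I|=r}\sign(\beta_I(c))\Lambda_I$,
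\begin{equation}
\bar\beta_r(c)=\frac{r^2}4\int c'v_r' .
\label{eq:coef}
\end{equation}
By (\ref{eq:stat}) this is at most $r^2/(4\lambda\delta)$. So $c$ belongs to some ${\cal B}(M)$, and we take the smallest such $M$.

Assumptions A and B give
$$
\frac1\delta\int_{c(z)}^{c(z)+\delta}p_zf\,dx-\frac1\delta\int_{c(z)-\delta}^{c(z)}(1-p_z)f\,dx=a(z)\{c(z)-c^*(z)\}+R(z),
$$
where $1/C\le a\le C$ and $|R|\le C\delta$. Therefore (\ref{eq:stat}) reads
\begin{equation}
\lambda\int c'v'+\int\{a(c-c^*)+R\}v+\xi(v)=0 .
\label{eq:linear}
\end{equation}

Let $v$ solve $-\lambda v''+av=\sign(c-c^*)$ with $v'(0)=v'(1)=0$. The maximum principle gives $|v|\le C$. Then $|v''|\le C/\lambda$, and so $|v'|\le C/\sqrt\lambda\le C/r_0$. Integration by parts and (\ref{eq:linear}) yield
$$
\|c-c^*\|_1=-\xi(v)-\int Rv-\lambda\int(c^*)'v'\le|\xi(v)|+C\delta+C\sqrt\lambda .
$$
Write $v$ as its linear interpolant at mesh $r_0$, plus the differences between the interpolants at meshes $r$ and $2r$ for $r<r_0$. These differences are bounded by $Cr/r_0$. Thus $|\xi(v)|\le C\sum_{r\le r_0}(r/r_0)\|\xi\|_r$, and (\ref{eq:noise}) gives
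\begin{equation}
\|c-c^*\|_1\le C\Xi\varepsilon M^{4/3}.
\label{eq:errM}
\end{equation}

{\it Step 4: a bound on $M$.} Insert $v_r$ in (\ref{eq:linear}). By (\ref{eq:coef}), and then by (\ref{eq:r0}), (\ref{eq:noise}) and (\ref{eq:errM}),
$$
\bar\beta_r(c)\le\frac{Cr^2}\lambda\big(\|c-c^*\|_1+\delta+\|\xi\|_{r/2}\big)\le C\Xi\delta\big\{M^{4/3}(r/r_0)^2+(r/r_0)^{4/3}\big\}.
$$
If $M$ exceeded a sufficiently large multiple of $\Xi^{3/2}$, this would put $c$ in ${\cal B}(M/2)$, contrary to the choice of $M$. Hence $M\le C\Xi^{3/2}$. By (\ref{eq:errM}), $\|c-c^*\|_1\le C\Xi^3\varepsilon$ for all $c\in{\cal S}_n$. The theorem follows from $E\Xi\le C$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary 1.} By continuity, there are fixed $J$ and $\eta$ for which the start meets the hypothesis of Theorem 1(i), or its reversal, with high probability. Under (\ref{eq:regime}), Theorems 1 and 2 then give the exact order. If $\rho\to0$, Theorem 2 gives consistency. Otherwise $\rho$ is bounded away from zero along a subsequence. There (\ref{eq:small}) and Assumption D imply (\ref{eq:regime}), and Theorem 1 gives inconsistency. \hfill$\Box$

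\medskip
\noindent{\bf Proof of Proposition 1.} Write $\phi_c=L_\delta(y(x-c(z)))$, and let $Q_R=\sup\{|(P_n-P)\phi_c|:\|c'\|_2\le R\}$. Truncating $c$ to $[-2,2]$ does not change $\phi_c$. For $R\ge1$, the truncated Sobolev ball has supremum-norm entropy at most $CR/\eta$ at radius $\eta$ (Birman and Solomjak, 1967). For each label, $\phi_c$ is monotone in $c$, and $P|\phi_{c+\eta}-\phi_{c-\eta}|\le C\eta$. The $L_2(P)$ bracketing entropy is therefore at most $CR/u^2$.

Take brackets with $\eta=1/n$ and apply (\ref{eq:maximal}) to the finite class of their endpoints, which has entropy at most $CR\min(u^{-2},n)$. This gives
$$
EQ_R\le C\sqrt{R/n}\,\log n,\qquad1\le R\le n^{2/3}.
$$
Put $R_0=\max\{1,(n\lambda^2)^{-1/3}\log^{2/3}n\}$, so that $EQ_R\le C\lambda R^2(R_0/R)^{3/2}$. With probability at least $1-C2^{-3k_0/2}$, we have $Q_R\le\lambda R^2/8$ for all $R=2^kR_0\le n^{2/3}$ with $k\ge k_0$.

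Since $s(\tilde c)\le s(0)\le1$, we have $\|\tilde c'\|_2\le\sqrt{2n}$. Take the smallest of these $R$ with $R\ge\|\tilde c'\|_2$. On the above event, $s(\tilde c)\le s(c^*)$ gives
$$
P(\phi_{\tilde c}-\phi_{c^*})\le4^{k_0}\lambda R_0^2+C\lambda+|(P_n-P)\phi_{c^*}| .
$$
The last term is $O_p(n^{-1/2})$, and $n^{-1/2}\le\lambda R_0^2$. The $\psi_\delta$-risk differs from the misclassification risk by at most $C\delta$. By Assumptions A--C, the excess misclassification risk of $\tilde c$ is at least $C^{-1}\int\min\{(\tilde c-c^*)^2,1\}$. The result follows. \hfill$\Box$

\section*{Appendix B: a counterexample for the hinge loss start}

A natural start is the hinge loss fit $c^h$, which minimizes (\ref{eq:dca}) with all $b_i=0$. Appendix B of HWX shows that asymmetry of $p$ biases the hinge loss. The following example shows that the DCA can fail to remove this bias.

Let $(X,Z)$ be uniform, and let $p_z(x)=1/2+x/4$ for $x\ge0$ and $p_z(x)=1/2+x/2$ for $x<0$. Then $c^*\equiv0$ and $P(Y=-1)=9/16$. Take $\delta=\lambda=n^{-1/2}$, so that $\rho=1$. For fixed $t\in(-1,1)$,
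$$
E\{\delta\,l_{1i}'(t-)\}=P(X<t)-P(Y=-1)+O(\delta)=(t-1/8)/2+O(\delta).
$$
We show that $c^h\to1/8$ uniformly in probability. Since $n\lambda\delta=1$, optimality says that $c^h$ is piecewise linear and constant near the endpoints, with a slope jump at $z_i$ belonging to $\delta\,\partial l_{1i}(c^h(z_i))\subset[-1,1]$. Its minimum is attained at some $z_j$, where the right slope lies in $[0,1]$. By symmetry in $z$, suppose that $z_j\le1/2$.

Fix a small $\eta>0$, and put $r=\sqrt{\eta/n}/2$ and $t=1/8-2\eta$. With high probability each interval $(z_j,z_j+r]$ contains at most $2nr$ observations. Then $c^h\le c^h(z_j)+\eta$ on this interval for large $n$. If $c^h(z_j)<1/8-3\eta$, it follows that $c^h<t$ there, and convexity of $l_{1i}$ gives
$$
0\le c^h(z_j+r)-c^h(z_j)\le r+\sum_{z_j<z_i\le z_j+r}\delta\,l_{1i}'(t-)\,(z_j+r-z_i).
$$
For each fixed $j$, given $z_j\le1/2$, the right side has mean $-\eta^2/8+o(1)$. By Bernstein's inequality it is nonnegative with probability at most $\exp(-a_\eta\sqrt n)$, for some $a_\eta>0$. A union bound over $j$ shows that $\min c^h\ge1/8-3\eta$ with high probability. The maximum is treated in the same way.

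By Corollary 1, the DCA started from $c^h$ is inconsistent. By Proposition 1, the global minimizer of the same cost function has error $O_p(n^{-1/4}\log^{2/3}n)$.

\begin{thebibliography}{99}

\bibitem{} An, L. T. H. and Tao, P. D. (1997). Solving a class of linearly constrained indefinite quadratic problems by D.C. algorithms. {\it Journal of Global Optimization}, {\bf 11}, 253--285.

\bibitem{} Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Mathematics of the USSR-Sbornik}, {\bf 2}, 295--317.

\bibitem{} Br\'emaud, P. (1981). {\it Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem{} Dirr, N., Dondl, P. W. and Scheutzow, M. (2011). Pinning of interfaces in random media. {\it Interfaces and Free Boundaries}, {\bf 13}, 411--421.

\bibitem{} Dondl, P., Jesenko, M. and Scheutzow, M. (2021). Pinning of interfaces in a random medium with zero mean. {\it Interfaces and Free Boundaries}, {\bf 23}.

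\bibitem{} Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\it Annals of Statistics}, {\bf 50}, 2284--2305. arXiv:1905.10888.

\bibitem{} Hedayat, A. S., Wang, J. and Xu, T. (2015). Minimum clinically important difference in medical studies. {\it Biometrics}, {\bf 71}, 33--41. Preprint: On minimum clinically important difference, arXiv:1307.3646.

\bibitem{} Jaeschke, R., Singer, J. and Guyatt, G. H. (1989). Measurement of health status: ascertaining the minimal clinically important difference. {\it Controlled Clinical Trials}, {\bf 10}, 407--415.

\bibitem{} Larkin, A. I. and Ovchinnikov, Yu. N. (1979). Pinning in type II superconductors. {\it Journal of Low Temperature Physics}, {\bf 34}, 409--428.

\bibitem{} Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. {\it Annals of Statistics}, {\bf 27}, 1808--1829.

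\bibitem{} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. {\it Annals of Statistics}, {\bf 46}, 2747--2774.

\bibitem{} Middleton, A. A. (1992). Asymptotic uniqueness of the sliding state for charge-density waves. {\it Physical Review Letters}, {\bf 68}, 670--673.

\bibitem{} van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

\bibitem{} Zhou, Z., Zhao, J. and Bisson, L. J. (2020). Estimation of data adaptive minimal clinically important difference with a nonconvex optimization procedure. {\it Statistical Methods in Medical Research}, {\bf 29}, 879--893.

\end{thebibliography}

\end{document}
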